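# A short proof of the generalization bound for hinge loss networks with preassigned hidden parameters

Claude

*Autonomous unpublished manuscript*

Dear editor,

Yu, Han, Tang and Wu [1] classify data with a shallow sigmoid network whose hidden layer is fixed in advance. Its directions are minimal Riesz energy points, its thresholds are equally spaced, and its outer weights minimize the empirical hinge loss. Their main theorem bounds the excess misclassification error by $(m/\log m)^{-r/(2r+d)}$ when the regression function $f_\rho$ has Sobolev smoothness $0<r\le (d+1)/2$.

The difficulty is to approximate functions this smooth with step-like features. The established route is Petrushev's lifting theorem [2], which rests on Gegenbauer expansions and cubature on the sphere. Fang, Lin and Xu [3] followed it when they introduced this feature space. Recently, Li, Mao and Xu [4] extended the lifting theorem to all quasi-uniform directions, using positive cubature formulas and a high-frequency synthesis estimate, with real interpolation for small $r$. Minimal $\tau$-energy points on $\mathbb S^{d-1}$ are quasi-uniform when $\tau>d-1$ [5]. That result excludes the exponent $\tau=d-1$, which [1] allows.

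This letter gives a proof without orthogonal polynomials, spherical harmonics, cubature or interpolation spaces. We fit $f_\rho$ by penalized least squares and estimate the Fourier transform of the residual along the rays through the hidden directions. One inequality then bounds both the error and the outer weights, for the whole range of $r$. The directions need only cover the sphere well, which we prove for every $\tau\ge d-1$. Beyond elementary Fourier analysis, the proof uses only the Bernstein and Vapnik–Chervonenkis inequalities. It also removes the factor $\log m$.

The symbol $f_\rho$ is not defined in the text of [1]. We take it to be a minimizer of the hinge risk, as in [6], whose setting and form of bound match those of [1]. If it is read as the conditional mean of the label instead, the bound fails for every constant independent of the input distribution (Proposition 1). We have not seen the supplement of [1], so our comparison of proofs is with [2–5].

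Several ideas are borrowed. That a function with small projections in many directions has little low-frequency content is a principle of tomography, due to Logan [7] and Natterer [8]. The local maximal function and the absorption argument are standard in the sampling theory of band-limited functions. The Radon transform is applied to networks with free hidden parameters in [9]. The clipping and comparison steps follow [6, 10], and moving one point into a hole is the usual way to exploit minimal energy [5]. We know of no earlier covering bound of optimal order for $\tau=d-1\ge2$.

**The model.** Let $d\ge2$, $m\ge 2$ and $0<r\le(d+1)/2$. Put $\ell=\lfloor m^{1/(2r+d)}\rfloor$ and let $n\sim\ell^{d-1}$. The directions $\alpha_1,\dots,\alpha_n\in\mathbb S^{d-1}$ minimize $\sum_{i\ne j}|\alpha_i-\alpha_j|^{-\tau}$ for a fixed $\tau\ge d-1$.

The inputs lie in the unit ball $\mathbb B^d$, on which [1] poses its assumptions. The thresholds $b_1,\dots,b_\ell$ are equally spaced across a fixed interval. This interval is left unspecified in [1], and we take it to contain the range $[-1,1]$ of $\alpha_j\cdot x$. Rescaling covers any other centered ball, such as one containing $[0,1]^d$, when the thresholds span its diameter.

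Let $\sigma$ be a bounded measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Choose $L>0$ and $K$ with

$$|\sigma(t)-\mathbf 1_{t>0}|<m^{-2/(2r+d)}\quad\text{for }|t|\ge L,\qquad K\ge \ell L. \tag{1}$$

The feature space $\mathcal H$ is the span of the functions

$$\varphi_{jk}(x)=\sigma\big(K(\alpha_j\cdot x-b_k)\big),\qquad j\le n,\ k\le\ell .$$

For samples $D=\{(x_i,y_i)\}_{i=1}^m$, let $f_D$ be any minimizer over $\mathcal H$ of

$$\mathcal E_D(f)=\frac1m\sum_{i=1}^m\big(1-y_if(x_i)\big)_+ .$$

**Theoretical behaviors.** The samples are independent, with law $\rho$ on $\mathbb B^d\times\{-1,1\}$ and input marginal $\rho_X$. Write $\xi(x)=\mathbf P[y=1\mid x]$ and $\mathcal R(\mathcal C)=\mathbf P[\mathcal C(x)\ne y]$. The Bayes rule is $f_c=\operatorname{sign}(2\xi-1)$, with $\operatorname{sign}0=1$. Let $f_\rho$ be any minimizer, among measurable functions, of

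$$\mathcal E(f)=\int\big(1-yf(x)\big)_+\,d\rho .$$

Let $D_{\rho_X}$ be the norm of the identity map $L^2(\mathbb B^d)\to L^1_{\rho_X}$. The space $W_2^r$ consists of the restrictions to $\mathbb B^d$ of functions with $\int|\hat f(\zeta)|^2(1+|\zeta|)^{2r}d\zeta<\infty$, with the quotient norm. For integer $r$ it is the classical Sobolev space.

The following is Theorem 1 of [1] without its factor $\log m$. It is proved in Appendixes A–C.

**Theorem 1.** *In the model above, with $d\ge 2$, $\tau\ge d-1$ and $0<r\le(d+1)/2$, suppose that $D_{\rho_X}<\infty$ and that a hinge risk minimizer $f_\rho$ lies in $W_2^r$. Then for $0<\theta<1$, with confidence at least $1-\theta$,*

$$\mathcal R(\operatorname{sign}f_D)-\mathcal R(f_c)\le C\,D_{\rho_X}\,m^{-\frac r{2r+d}}\log\frac4\theta . \tag{2}$$

*The constant $C$ depends only on $d$, $r$, $\tau$, $\sup|\sigma|$, $\|f_\rho\|_{W_2^r}$, the threshold interval and the constants in $n\sim\ell^{d-1}$.*

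The next statement, proved in Appendix D, justifies our reading of $f_\rho$. The proof of Theorem 1 does not use it.

**Proposition 1.** *Let $d=2$, $r=3/2$ and $\sigma=\mathbf 1_{[0,\infty)}$. There are a function $\eta\in W_2^{3/2}$, distributions $\rho_i$ with $2\xi-1=\eta$ and uniformly bounded $D_{\rho_X}$, sample sizes $m_i\to\infty$, and hidden parameters as above, such that with probability at least $3/4$,*

$$\mathcal R(\operatorname{sign}f_D)-\mathcal R(f_c)\ge i\,(m_i/\log m_i)^{-\frac r{2r+d}} .$$

**Conclusion.** When a hinge risk minimizer lies in $W_2^r$ with $0<r\le(d+1)/2$, the bound of [1] follows from a covering estimate, one Fourier inequality and textbook concentration. The argument includes the critical exponent $\tau=d-1$ and loses no factor $\log m$.

**Supporting information** Appendixes A–D follow the references.

## Appendix A. Covering by minimal energy points

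In Appendixes A–C, $a\lesssim b$ means $a\le Cb$ with a constant of the kind allowed in Theorem 1.

**Lemma 1.** *For $\tau\ge d-1$, every $\omega\in\mathbb S^{d-1}$ satisfies $\min_j|\omega-\alpha_j|\lesssim n^{-1/(d-1)}$.*

*Proof.* Put $p=d-1$ and $\varepsilon=\min_j|\omega-\alpha_j|$, and assume $\varepsilon>0$. Identify $\omega^\perp$ with $\mathbb R^p$. The exponential map $z\mapsto\omega\cos|z|+z\sin|z|/|z|$ is 1-Lipschitz. Choose preimages $z_j$ of the $\alpha_j$, numbered so that $\varepsilon\le|z_1|\le\dots\le|z_n|\le\pi$.

Moving $\alpha_i$ to $\omega$ cannot lower the energy, and $|\omega-\alpha_j|=2\sin(|z_j|/2)$. Hence, for every $i$,

$$\sum_{j\ne i}|z_i-z_j|^{-\tau}\le\sum_{j\ne i}|\alpha_i-\alpha_j|^{-\tau}\le\sum_j|\omega-\alpha_j|^{-\tau}\le\sum_j|z_j|^{-\tau}(1+C|z_j|). \tag{A1}$$

We apply this in the centered ball where the points are densest. Let $M=\max_j j|z_j|^{-p}$ be attained at $j=N$, and put $t=|z_N|$ and $\Gamma=M\varepsilon^p$. Then

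$$N=Mt^p\ge\Gamma,\qquad n\le\pi^pM,\qquad |z_j|^{-p}\le \frac M{\max(j,\Gamma)}. \tag{A2}$$

It suffices to show $\Gamma\lesssim1$, so we may assume $N\ge2$.

*Case $\tau>p$.* By comparing volumes, two of $z_1,\dots,z_N$ lie within $CtN^{-1/p}=CM^{-1/p}$ of each other. So (A1) and (A2) give

$$1\lesssim\sum_j\max(j,\Gamma)^{-\tau/p}\lesssim\Gamma^{1-\tau/p},$$

and $\Gamma\lesssim 1$.

*Case $\tau=p$.* Let $i\le N$. In (A1), move the terms with $j>N$ to the right, using $|z_j|^{-p}-|z_i-z_j|^{-p}\le pt|z_j|^{-p-1}$. By (A2),

$$\begin{aligned}\sum_{j\le N,\,j\ne i}|z_i-z_j|^{-p}&\le\sum_{j\le N}\frac M{\max(j,\Gamma)}+pt\sum_{j>N}\Big(\frac Mj\Big)^{1+1/p}+C\sum_{j\le n}\Big(\frac Mj\Big)^{1-1/p}\\&\le M\big(\log(N/\Gamma)+C\big).\end{aligned} \tag{A3}$$

For a lower bound, let $B_s(z)\subset\mathbb R^p$ be the ball of radius $s$ about $z$, and define $\beta(|z|/s)=|B_s(0)\cap B_s(z)|/|B_s(0)|$. Integration in $z$ shows that $p\int_0^\infty\beta(v)v^{p-1}dv=1$. Therefore

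$$|z|^{-p}=p\int_0^\infty\beta(|z|/s)\,s^{-p-1}ds .$$

The Cauchy–Schwarz inequality for $\sum_{i\le N}\mathbf 1_{B_s(z_i)}$, which vanishes outside $B_{t+s}(0)$, gives

$$\sum_{i,j\le N}\beta(|z_i-z_j|/s)\ge\frac{N^2s^p}{(t+s)^p}\ge NMs^p(1-ps/t).$$

Subtract the $N$ diagonal terms and integrate against $ps^{-p-1}ds$ over $[M^{-1/p},t]$. This yields

$$\sum_{i,j\le N,\ i\ne j}|z_i-z_j|^{-p}\ge NM(\log N-p^2-1).$$

Comparison with the sum of (A3) over $i\le N$ gives $\log\Gamma\le C$. ∎

## Appendix B. Approximation error

By Lemma 1 and (1), there is a constant $C_0\ge1$ for which $h=C_0/\ell$ has three properties:

- Every point of $\mathbb S^{d-1}$ is within $h$ of a direction.
- Every point of $[-1,1]$ is within $h$ of a threshold.
- $|\sigma(Kt)-\mathbf 1_{t>0}|\le h$ whenever $|t|\ge h$.

Unmarked norms are $L^2$ norms for Lebesgue measure, and $\hat u(\zeta)=\int u(x)e^{-i\zeta\cdot x}dx$.

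**Lemma 2.** *There is a constant $\kappa>0$ such that, if $h\le\kappa$, every real $u\in L^2(\mathbb R^d)$ vanishing outside $\mathbb B^d$ satisfies*

$$\int\frac{|\hat u(\zeta)|^2}{(1+|\zeta|)^{d+1}}\,d\zeta\lesssim h^{d+1}\|u\|^2+h^d\sum_{j,k}\langle u,\varphi_{jk}\rangle^2 .$$

*Proof.* Write $F=\hat u$ and $w(\zeta)=(1+|\zeta|)^{-d-1}$. Call the left side $I$ and the last sum $Q$. Let $8\kappa^2\le1/d$ and $R=\kappa/h\ge1$. Constants do not depend on $\kappa$ until it is fixed at the end.

Define

$$G(\zeta)=\sup_{|\zeta'-\zeta|\le1}\big(|F(\zeta')|+|\nabla F(\zeta')|\big).$$

Since $u$ vanishes outside $\mathbb B^d$, we have $F=F*\psi$ for a fixed Schwartz function $\psi$. Thus $G\le|F|*\Psi$ for a fixed rapidly decreasing $\Psi$. Young's inequality and the bound $w(\zeta)\le w(\zeta')(1+|\zeta-\zeta'|)^{d+1}$ give

$$\int G^2\lesssim\|u\|^2,\qquad\int G^2w\lesssim I. \tag{B1}$$

Keep a maximal set of directions at mutual distance at least $h$, and let $j$ run over this set only. Partition the sphere into cells $S_j$ by nearest kept direction. Then $|\omega-\alpha_j|\le2h$ on $S_j$, and the normalized surface measure $\mu_j$ of $S_j$ satisfies $\mu_j\lesssim h^{d-1}$. Put

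$$A=\sum_j\mu_j\int_0^\infty\frac{|F(s\alpha_j)|^2}{(1+s)^2}\,ds,\qquad T=\sum_j\mu_j\int_0^\infty|F(s\alpha_j)|^2\,ds .$$

Both $I$ and $A$ are finite because $F$ is bounded.

*Step 1. Inside radius $R$ the rays are dense.* For $\omega\in S_j$ and $0\le s\le R$ we have $|s\omega-s\alpha_j|\le2\kappa\le1$. Hence $|F(s\omega)|\le|F(s\alpha_j)|+2\kappa G(s\omega)$. Square this and integrate against $w$ in polar coordinates. Using (B1), and $w\le R^{-d-1}$ outside radius $R$, we obtain

$$I\lesssim A+\kappa^2I+R^{-d-1}\|u\|^2. \tag{B2}$$

*Step 2. Outside radius $R$ the rays are separated.* If $s,s'>R$ and $i\ne j$, then $|s\alpha_i-s'\alpha_j|\ge\sqrt{ss'}\,h>\kappa$. So the tubes

$$\{s\alpha_j+z:\ s>R,\ z\perp\alpha_j,\ |z|<\kappa/2\}$$

are disjoint. On each of them $|F(s\alpha_j)|\le G(s\alpha_j+z)$. The part of $T$ with $s>R$ is therefore $\lesssim h^{d-1}\kappa^{1-d}\int G^2$, and

$$T\lesssim R^2A+R^{1-d}\|u\|^2. \tag{B3}$$

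*Step 3. The features control each ray.* Let $v_j(t)$ be the integral of $u$ over the hyperplane $\alpha_j\cdot x=t$. It is real, square integrable and zero outside $[-1,1]$. By Fubini's and Plancherel's theorems,

$$\hat v_j(s)=F(s\alpha_j),\qquad\langle u,\varphi_{jk}\rangle=\int v_j(s)\,\sigma(K(s-b_k))\,ds,\qquad\sum_j\mu_j\|v_j\|^2=T/\pi .$$

Put $V_j(t)=\int_t^1v_j$ on $[-1,1]$, and $V_j=0$ elsewhere. For $t\in[-1,1]$ choose $b_k$ within $h$ of $t$. When $|s-t|>2h$, the values $\sigma(K(s-b_k))$ and $\mathbf 1_{s>t}$ differ by at most $h$. Hence

$$|V_j(t)|\le|\langle u,\varphi_{jk}\rangle|+C\int_{t-2h}^{t+2h}|v_j|+h\int|v_j| .$$

Each $k$ serves a set of $t$ of length at most $2h$. Squaring, integrating and applying Young's inequality, we get

$$U:=\sum_j\mu_j\|V_j\|^2\lesssim h^2T+h^dQ. \tag{B4}$$

Integration by parts gives $F(s\alpha_j)=F(0)e^{is}-is\hat V_j(s)$, so $A\lesssim F(0)^2+U$. To bound $F(0)$, put $q=\int xu(x)\,dx$ and note that

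$$\int V_j=\int(1+t)v_j(t)\,dt=F(0)+\alpha_j\cdot q .$$

Averaging $(F(0)+\omega\cdot q)^2$ over the sphere, cell by cell, now gives

$$F(0)^2+|q|^2/d\le4U+8h^2|q|^2 .$$

Since $8h^2\le1/d$, it follows that $F(0)^2\le4U$. Thus $A\lesssim U$.

Together with (B3) and (B4), this shows

$$A\lesssim\kappa^2A+h^2R^{1-d}\|u\|^2+h^dQ .$$

Fix $\kappa$ so small that $\kappa^2A$ here and $\kappa^2I$ in (B2) can be absorbed on the left. Since $R=\kappa/h$, the lemma follows. ∎

**Lemma 3.** *If $0<r\le(d+1)/2$ and $\|f\|_{W_2^r}\lesssim1$, there is $g\in\mathcal H$ with $\|f-g\|_{L^2(\mathbb B^d)}\lesssim\ell^{-r}$ and $\sup|g|\lesssim\ell^d$.*

*Proof.* If $h>\kappa$, then $\ell\lesssim1$ and $g=0$ works. Otherwise choose $g=\sum a_{jk}\varphi_{jk}$ to minimize

$$\Delta^2=\|u\|^2+h|a|^2,\qquad u=(f-g)\mathbf 1_{\mathbb B^d}.$$

The normal equations are $\langle u,\varphi_{jk}\rangle=ha_{jk}$. They give $\langle f,u\rangle=\Delta^2$. They also show that the integral $I$ of Lemma 2 satisfies $I\lesssim h^{d+1}\Delta^2$. Extend $f$ to $\mathbb R^d$ with comparable norm. By the Plancherel, Cauchy–Schwarz and Hölder inequalities,

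$$\Delta^2=\langle f,u\rangle\lesssim\Big(\int\frac{|\hat u|^2}{(1+|\zeta|)^{2r}}\Big)^{1/2}\le I^{\frac r{d+1}}\|\hat u\|^{1-\frac{2r}{d+1}}\lesssim h^r\Delta .$$

So $\|u\|\le\Delta\lesssim h^r$, and $\sup|g|\lesssim\sqrt{n\ell}\,|a|\lesssim\ell^{(d+1)/2-r}\le\ell^d$. ∎

## Appendix C. Proof of Theorem 1

Put $\lambda=\log(2/\theta)$. We use two standard inequalities, each of which holds with probability at least $1-\theta/2$.

- *Vapnik–Chervonenkis inequality, with chaining* [11, Chapters 2–4]. If $v$ ranges over a vector space of bounded measurable functions of dimension at most $N$, the empirical and true probabilities of all the sets $\{v>0\}$ differ by at most $c\sqrt{N/m}+\sqrt{\lambda/(2m)}$. Here $c$ is absolute.
- *Bernstein's inequality* [12, Chapter 2]. The mean of $m$ independent copies of a variable $Z\in[0,M]$ exceeds $\mathbf EZ$ by at most $\sqrt{2M\lambda\,\mathbf EZ/m}+M\lambda/m$.

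Let $\bar f$ denote $f$ clipped to $[-1,1]$. Clipping does not increase the hinge loss. Also $|f_c-\bar f|\ge1$ wherever $\operatorname{sign}f\ne f_c$, so

$$\mathcal R(\operatorname{sign}f)-\mathcal R(f_c)\le\int|2\xi-1|\,|f_c-\bar f|\,d\rho_X=\mathcal E(\bar f)-\mathcal E(f_c)\le\mathcal E(\bar f)-\mathcal E(f_\rho).$$

Take $g$ from Lemma 3 for $f=f_\rho$. Since $\mathcal E_D(\bar f_D)\le\mathcal E_D(f_D)\le\mathcal E_D(g)$, the left side of (2) is at most

$$\big[\mathcal E(\bar f_D)-\mathcal E_D(\bar f_D)\big]+\big[\mathcal E(g)-\mathcal E(f_\rho)\big]+\big[\mathcal E_D(g)-\mathcal E(g)\big].$$

To bound the three terms, note that $\ell^d/m\le\ell^{-2r}$. Also $D_{\rho_X}\gtrsim1$, as one sees by testing on the constant function.

For the first term, write

$$(1-y\bar f(x))_+=\int_{-1}^1\mathbf 1\{t-yf(x)>0\}\,dt .$$

The functions $t-yf(x)$, with $t\in\mathbb R$ and $f\in\mathcal H$, form a space of dimension at most $n\ell+1\lesssim\ell^d$. By the Vapnik–Chervonenkis inequality, the first term is $\lesssim\ell^{-r}(1+\sqrt\lambda)$.

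The hinge loss is 1-Lipschitz, so the second term is at most $D_{\rho_X}\|g-f_\rho\|_{L^2(\mathbb B^d)}\lesssim D_{\rho_X}\ell^{-r}$.

As $\mathcal E(f_\rho)\le\mathcal E(0)=1$, it follows that $\mathcal E(g)\lesssim D_{\rho_X}$. The loss of $g$ lies in $[0,C\ell^d]$. By Bernstein's inequality, the third term is $\lesssim\ell^{-r}\sqrt{D_{\rho_X}\lambda}+\ell^{-2r}\lambda$.

With probability at least $1-\theta$, the sum is therefore $\lesssim D_{\rho_X}\ell^{-r}\log(4/\theta)$. Since $\ell\ge\frac12m^{1/(2r+d)}$, this proves (2). ∎

## Appendix D. Proof of Proposition 1

We build distributions for which $f_D\equiv1$, although $\eta$ has a substantial negative part.

*Construction.* Let $\Omega=\{1/2<|x|<1\}$. Take a smooth $\chi_0$ with values in $[0,1]$ that equals $1$ on $\Omega$ and $0$ on $\{|x|\le1/4\}$. Take nonzero smooth $\chi_i$ with values in $[0,1/2]$, supported in disjoint discs $\Omega_i\subset\{|x|<1/4\}$. For large odd integers $\ell_i$, put $\delta_i=\ell_i^{-9/10}$ and

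$$\eta(x)=\tfrac12\chi_0(x)+\sum_{i\ge1}\delta_i^{8/5}\chi_i(x)\cos(x^{(1)}/\delta_i),$$

where $x^{(1)}$ is the first coordinate. The $i$th term has $W_2^{3/2}$ norm at most $C_i\delta_i^{1/10}$. So $\eta\in W_2^{3/2}$ if the $\ell_i$ are large enough.

Let $\rho_i$ have conditional mean $\eta$ and input density proportional to $(1-|x|)^{-1/3}\mathbf 1_\Omega+\mathbf 1_{\Omega_i}$. These densities are bounded in $L^2$, so the numbers $D_{\rho_X}$ are bounded. Since $\rho_i$ depends on no $\ell_j$ with $j\ne i$, we may fix $i$ and let $\ell=\ell_i\to\infty$. Constants may now depend on $i$.

Take $m=\ell^5$, $n=\ell$ and $b_k=-1+2(k-1)/\ell$. The directions are the vertices of a regular $\ell$-gon, the classical energy minimizer on the circle. The features with $k=1$ equal $1$ on $\mathbb B^2$. Thus $\mathcal H$ consists of the functions $1+e$ with

$$e=a_0+\sum_\Lambda a_\Lambda\mathbf 1_{H_\Lambda},$$

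where $\Lambda$ runs over the lines $\alpha_j\cdot x=b_k$ with $k\ge2$, and $H_\Lambda$ is the corresponding half-plane. Let $\|a\|_1$ be the sum of the absolute values of all these coefficients.

*Every coefficient is visible on $\Omega$.* We claim that

$$\int_\Omega|e|\,d\rho_X\gtrsim\ell^{-13/6}\|a\|_1. \tag{D1}$$

For $\Lambda=\{\alpha\cdot x=b\}$ put $\nu=\sqrt{1-b^2}\ge\ell^{-1/2}$, and consider the segment $\{b\alpha+t\alpha^\perp:0.6\nu\le t\le0.8\nu\}$. Let $s=c\ell^{-2}$ with $c$ small. The $s$-neighborhood of the segment lies in $\Omega$, and the density there is $\gtrsim\nu^{-2/3}$.

Delete from the segment all points within $2s$ of another line. Parallel lines delete nothing. Because $\ell$ is odd, the other families meet $\Lambda$ at the angles $\gamma=\pi/\ell,\dots,(\ell-1)\pi/\ell$. Each family deletes a length $\lesssim(1+\nu\ell\sin\gamma)s/\sin\gamma$. The total is $\lesssim s(\ell\log\ell+\nu\ell^2)\lesssim c\nu$, so a length at least $\nu/10$ remains.

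At each remaining point $x$ and for $0<t<s$, only $\Lambda$ separates $x+t\alpha$ from $x-t\alpha$. Hence $|e(x+t\alpha)|+|e(x-t\alpha)|\ge|a_\Lambda|$. The sets of such points $x\pm t\alpha$ are disjoint for different lines, so

$$\int_\Omega|e|\,d\rho_X\gtrsim\sum_\Lambda s\nu^{1/3}|a_\Lambda|\gtrsim\ell^{-13/6}\sum_\Lambda|a_\Lambda| .$$

Since $|a_0|\le|e|+\sum_\Lambda|a_\Lambda|$ pointwise, (D1) follows.

*The empirical minimizer is constant.* The hinge loss of $1+e$ minus that of $1$ is at least

$$\Phi_e=-ye+\mathbf 1_{y=1}\,e_+ .$$

The conditional mean of $\Phi_e$ is $-\eta e+\xi e_+$. This is at least $|e|/4$ on $\Omega$ and at least $-\eta e$ on $\Omega_i$. Integration by parts in $x^{(1)}$ gives

$$\Big|\int_{\Omega_i\cap H}\eta\,d\rho_X\Big|\lesssim\delta_i^{13/5}=\ell^{-117/50}=o(\ell^{-13/6})$$

uniformly over half-planes $H$. So (D1) yields $\mathbf E\Phi_e\gtrsim\ell^{-13/6}$ when $\|a\|_1=1$.

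We now use the standard Rademacher bound, which follows from symmetrization and contraction [12, Sections 2.5 and 11.3]. For a 1-Lipschitz loss vanishing at $0$, composed with the absolute convex hull of $N$ functions bounded by $1$, the expected uniform deviation of empirical means is $O(\sqrt{\log(2N)/m})$. Here this is $O(\ell^{-5/2}\sqrt{\log\ell})=o(\ell^{-13/6})$.

By Markov's inequality and positive homogeneity, with probability tending to $1$ the empirical mean of $\Phi_e$ is positive for every $a\ne0$. On this event $f_D\equiv1$, and its excess error is

$$\int(-\eta)_+\,d\rho_X\gtrsim\delta_i^{8/5}=\ell^{-36/25}.$$

On the other hand, $(m/\log m)^{-3/10}=\ell^{-3/2}(5\log\ell)^{3/10}$. Since $36/25<3/2$, taking each $\ell_i$ large enough proves the proposition. ∎
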